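\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{round}
\renewcommand{\hat}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{An Elementary Proof of the Efficiency of Depth Based Weighted Likelihood Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agostinelli, Basu, Bertagnolli and Kuchibhotla showed that weighting the likelihood equations through half-space depth residuals costs no asymptotic efficiency at the model. We give a short, self-contained proof of their theorem that uses no empirical process theory. Carath\'eodory's theorem and a binomial tail bound control the sample depth at the observations, and a single inequality then controls all the residuals. The range of the residual exponent grows from $0<\alpha<3/4$ to $0<\alpha<1$, and our condition on small depths is weaker than the one used in the original proof. An example shows that some quantitative condition of this kind is needed: the existence of a density for the depth is not enough.
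\end{abstract}

\section{Introduction}

A Weighted Likelihood Estimating Equation (WLEE) protects an estimator from outliers by shrinking the scores of the observations that the model explains badly. \citet{markatou1998} obtain the weights from the density based Pearson residuals of \citet{lindsay1994}, while \citet{biswas2015} work with distribution functions. \citet{agostinelli2018} replaces these by statistical data depths, which gives affine equivariant estimators in any dimension. \citet{abbk2025}, hereafter ABBK, scale the residual by a power $\alpha$ of the model depth and develop the asymptotic theory for the half-space depth of \citet{tukey1975}. Their Theorem~1 compares the WLEE with the likelihood equation, uniformly over a class of weight functions, and their Theorem~2 deduces asymptotic efficiency.

The difficulty is that the residual divides by a depth, which is small in the tails. ABBK, whose proof is the only one we know of, cut the sample space into shells of comparable depth. On each shell they combine Talagrand's inequality, a maximal inequality and covering numbers of Vapnik--Chervonenkis (VC) classes. They then truncate the sample at a depth level which has to be tuned, separately for $\alpha\le 1/2$ and $\alpha>1/2$. \citet{singha2025} prove related results on the ratio of sample and population depth from the weighted empirical process theory of \citet{alexander1987}.

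Our goal is to prove the theorem without these tools. Two observations make this possible. First, the WLEE involves the sample depth only at the $n$ data points, and at each of them this depth is a minimum of at most $n^{p+1}$ counts that are essentially binomial. Second, the square root of a binomial count has fluctuations of order one whatever its mean. One union bound on the square root scale therefore treats all depths together, with no shells, no truncation level and no cases for $\alpha$.

The ingredients have a history. The binomial inequality is due to \citet{okamoto1959}. A union bound over sets determined by a few observations is the sample compression argument of \citet{littlestone1986}; see also \citet{graepel2005}. \citet[proof of Proposition~10]{hayakawa2023} use the nearest point of a random convex hull, as we do, to bound the probability that the hull misses a point of given depth. Up to constants, our Lemma~\ref{lem:depth} could also be deduced from the VC relative deviation inequalities \citep[see][]{anthony1993}, but the direct proof avoids the symmetrization and growth function bounds behind them. The Taylor bounds on the weight function are those of ABBK. Our contribution is the short route to the theorem, and none of the results just cited is assumed.

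Section~\ref{sec:wlee} recalls the estimator. Section~\ref{sec:asymptotics} states the main theorem and derives asymptotic normality from it. Section~\ref{sec:examples} examines the condition on small depths through two examples, and Section~\ref{sec:conclusions} concludes. The main theorem is proved in Appendix~\ref{sec:proofs}.

\section{Depth based Weighted Likelihood Estimating Equations}
\label{sec:wlee}

The observations $X_1,\dots,X_n$ are independent copies of a random vector $X\in\R^p$ with law $G$, and $\hat G_n$ is their empirical law. The model $\{F_\theta:\theta\in\Theta\subset\R^q\}$ has densities $f_\theta$ with respect to a $\sigma$-finite measure. Throughout, $G=F_{\theta_0}$, and expectations are taken under $G$.

The half-space depth of a point $x$ under a law $P$ is
\[
d(x;P)=\inf\{P(H): H \text{ is a closed half-space containing } x\}.
\]
We count $\R^p$ itself as a half-space, which does not change the infimum, and we write $D(x)=d(x;G)$. For $0<\alpha\le1$, the Depth Pearson Residual of ABBK is
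\[
\tau_n(x;\theta)=\frac{d(x;\hat G_n)-d(x;F_\theta)}{d(x;F_\theta)^\alpha}\ \ge\ -1 .
\]
Given a weight function $w$ on $[-1,\infty)$, the estimator is a root of
\begin{equation}\label{eq:wlee}
\Psi_w(\theta)=\frac1n\sum_{i=1}^n w(\tau_n(X_i;\theta))\,u(X_i;\theta),
\qquad u(x;\theta)=\nabla\log f_\theta(x).
\end{equation}
Subscripts on $\nabla$ indicate partial derivatives in $\theta$. The first three derivatives of $\log f_\theta(x)$ are written $u_j$, $u_{j,k}$, $u_{j,k,h}$, and
\[
\nu_k(x;\theta)=\frac{\nabla_k d(x;F_\theta)}{d(x;F_\theta)},\qquad
\nu_{k,h}(x;\theta)=\frac{\nabla_{k,h} d(x;F_\theta)}{d(x;F_\theta)} .
\]

\section{Asymptotics}
\label{sec:asymptotics}

Fix $K_0,K_1>0$. The class $\mathcal W=\mathcal W(K_0,K_1)$ consists of the twice differentiable functions $w:[-1,\infty)\to[0,1]$ such that, for all $t$,
\[
w(0)=1,\quad w'(0)=0,\quad (t+1)|w'(t)|\le K_0,\quad (t+2)^2|w''(t)|\le K_1 .
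\]
The conditions used by ABBK are the following; for the first one see Remark~\ref{rem:A1}.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $\Pr(D(X)\le t)=O(t)$ as $t\downarrow0$.
\item $\Theta$ is convex and contains an open neighborhood $N(\theta_0)$ of $\theta_0$. There is a function $M$ with $\E M(X)<\infty$ such that, for almost every $x$, all $\theta\in N(\theta_0)$ and all $j,k,h$, the quantities
\[
|\nu_ju_{k,h}|,\qquad |\nu_j\nu_ku_h|,\qquad |\nu_{j,k}u_h|,\qquad |u_{j,k,h}|
\]
are defined at $(x;\theta)$ and do not exceed $M(x)$.
\item For all $j,k$, both $u_{j,k}(X;\theta_0)$ and $\nu_k(X;\theta_0)u_j(X;\theta_0)$ are square integrable.
\item For $\theta\in N(\theta_0)$, the matrix $I(\theta)=\E[u(X;\theta)u(X;\theta)^\top]$ is finite and positive definite.
\end{enumerate}
In place of (A1) we shall need only
\begin{enumerate}
\item[\textbf{(A1$'$)}] $D(X)>0$ almost surely, and $\E[D(X)^{-\beta}\|u(X;\theta_0)\|]<\infty$ for some $\beta\in(\alpha/2,\alpha]$.
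\end{enumerate}
For every $\alpha<1$, (A1$'$) follows from (A1) and (A4). Indeed, take $\alpha/2<\beta<\min\{\alpha,1/2\}$. Since $2\beta<1$, (A1) gives $\E D(X)^{-2\beta}<\infty$, and the Cauchy--Schwarz inequality applies.

\begin{remark}[The form of (A1)]\label{rem:A1}
ABBK word their first assumption as the existence of a Lebesgue density for $D(X)$ near $0$. Their proof invokes it in the form $\Pr(D(X)\le t)=O(t)$, which holds when that density is bounded, and this is the form listed above. The distinction matters. With only the existence of a density, part~1 of Theorem~\ref{thm:main} and Theorem~\ref{thm:normal} are false, as Section~\ref{sec:ball} shows.
\end{remark}

\begin{theorem}\label{thm:main}
Suppose that $G=F_{\theta_0}$, $0<\alpha<1$ and (A1)--(A4) hold. More generally, suppose that $0<\alpha\le1$ and (A1) is replaced by (A1$'$). Write $\Psi_{w,j}$ for the $j$-th coordinate of $\Psi_w$. Then, for all $j,k,h\in\{1,\dots,q\}$ and as $n\to\infty$:
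\begin{enumerate}
\item $A^{(w)}_{n,j}=\Psi_{w,j}(\theta_0)$ satisfies
\[
\sup_{w\in\mathcal W}\sqrt n\,\Big|A^{(w)}_{n,j}-\frac1n\sum_{i=1}^nu_j(X_i;\theta_0)\Big|=o_p(1).
\]
\item $B^{(w)}_{n,j,k}=\nabla_k\Psi_{w,j}(\theta_0)$ satisfies
\[
\sup_{w\in\mathcal W}\Big|B^{(w)}_{n,j,k}-\frac1n\sum_{i=1}^nu_{j,k}(X_i;\theta_0)\Big|=o_p(1).
\]
\item $C^{(w)}_{n,j,k,h}(\theta)=\nabla_{k,h}\Psi_{w,j}(\theta)$ satisfies, for some constant $L$,
\[
\Pr\Big(\sup_{w\in\mathcal W}\ \sup_{\theta\in N(\theta_0)}|C^{(w)}_{n,j,k,h}(\theta)|\le L\Big)\to1 .
\]
In particular, $\sup_w|C^{(w)}_{n,j,k,h}(\bar\theta)|=O_p(1)$ for every random $\bar\theta\in N(\theta_0)$.
\end{enumerate}
\end{theorem}

The proof bounds each supremum by a random variable that does not involve $w$. Probabilities may therefore be read as outer or inner probabilities where needed, and $w$ may depend on the data.

\begin{remark}[Rate and dimension]
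For part~1 the proof gives the finite sample bound \eqref{eq:rate}, in which the dependence on $p$ is explicit. The resulting rate is $\sqrt n\,(p\log n/n)^{\beta/\alpha}$. Parts~2 and~3 use nothing from (A1$'$) except $D(X)>0$.
\end{remark}

For the limit law we assume, as ABBK do, the usual likelihood identities
\begin{equation}\label{eq:bartlett}
\E\,u(X;\theta_0)=0,\qquad \E\,\nabla u(X;\theta_0)=-I(\theta_0).
\end{equation}
The deduction is then classical \citep[compare][]{foutz1977,yuan1998}, and we include it for completeness.

\begin{theorem}\label{thm:normal}
Assume \eqref{eq:bartlett} and the conditions of Theorem~\ref{thm:main}. There is a closed ball $U$ centered at $\theta_0$ such that, with probability tending to one, every $\Psi_w$, $w\in\mathcal W$, has exactly one root $\hat\theta_w$ in $U$. Uniformly in $w$,
\begin{equation}\label{eq:linear}
\hat\theta_w-\theta_0=I(\theta_0)^{-1}\frac1n\sum_{i=1}^nu(X_i;\theta_0)+o_p(n^{-1/2}).
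\end{equation}
Hence $\sqrt n(\hat\theta_w-\theta_0)\stackrel{d}{\to}N_q(0,I(\theta_0)^{-1})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
The roots of $\Psi_w$ are the fixed points of $T_w(\theta)=\theta+I(\theta_0)^{-1}\Psi_w(\theta)$. All orders below are uniform in $w$. By part~1, $T_w(\theta_0)-\theta_0$ equals the right side of \eqref{eq:linear}, which is $O_p(n^{-1/2})$. By part~2, \eqref{eq:bartlett} and the law of large numbers, $\eta_n=\sup_w\|\nabla T_w(\theta_0)\|=o_p(1)$. By part~3 there is a constant $L'>0$ such that, with probability tending to one,
\[
\|\nabla T_w(\theta)\|\le\eta_n+L'\|\theta-\theta_0\|
\]
on every ball about $\theta_0$ inside $N(\theta_0)$. Let $U$ be such a closed ball, of radius $\rho\le1/(4L')$.

With probability tending to one, $\eta_n\le1/4$ and $\|T_w(\theta_0)-\theta_0\|\le\rho/2$ for all $w$. Each $T_w$ is then a contraction of $U$ into itself with constant $1/2$. Its unique fixed point satisfies $\|\hat\theta_w-\theta_0\|\le2\|T_w(\theta_0)-\theta_0\|=O_p(n^{-1/2})$, so
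\[
\|\hat\theta_w-T_w(\theta_0)\|\le(\eta_n+L'\|\hat\theta_w-\theta_0\|)\,\|\hat\theta_w-\theta_0\|=o_p(n^{-1/2}).
\]
This proves \eqref{eq:linear}, and the central limit theorem gives the last claim.
\end{proof}

\section{Examples}
\label{sec:examples}

The two examples concern the condition on small depths. They play no part in the proofs of the theorems.

\subsection{Multivariate Normal Distribution}

For $G=N_p(\mu,\Sigma)$ we have $D(x)=\Phi(-r)$, where $r$ is the Mahalanobis distance from $x$ to $\mu$ and $\Phi$ is the standard normal distribution function. The distance of $X$ has density proportional to $r^{p-1}e^{-r^2/2}$, and $\Phi(-r)$ is of order $e^{-r^2/2}/(1+r)$. Thus $\Pr(D(X)\le t)$ is of order $t\{\log(1/t)\}^{(p-1)/2}$, and (A1) fails for $p\ge2$. On the other hand, the score is a polynomial in $x$, so (A1$'$) holds for every $\alpha\le1$, with $\beta=3\alpha/4$. The smoothness assumption (A2), which we keep from ABBK, is a separate restriction: the normal depth is not differentiable in $\mu$ at $\mu=x$.

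\subsection{Uniform Distribution on a Ball}
\label{sec:ball}

Fix any $\alpha\in(0,1]$ and any $p$ with $\alpha(p+1)>4$, for instance $\alpha=1/2$ and $p=8$. Let $G$ be uniform on the open unit ball and put $v(x)=2\|x\|^p-1$, so that $v(X)$ is uniform on $(-1,1)$. Let $F_\theta$ have density $1+\theta v$ with respect to $G$, for $|\theta|<1/2$, and let $\theta_0=0$. By spherical symmetry,
\[
d(x;F_\theta)=\int_{\{z:\,z_1\ge\|x\|\}}(1+\theta v)\,dG .
\]
Hence $|\nu_1|\le2$ and $\nu_{1,1}=0$. The score $v/(1+\theta v)$ and its first two derivatives are bounded, and (A2)--(A4) and \eqref{eq:bartlett} hold. Moreover $D(x)=\phi(\|x\|)$, where $\phi(1)=0$ and $-\phi'(r)$ is a positive multiple of $(1-r^2)^{(p-1)/2}$. So $D(X)$ has a Lebesgue density, and $\phi(1-s)=O(s^{(p+1)/2})$.

Take $w(t)=1-c(1-e^{-t^2})$, which belongs to $\mathcal W$ for small $c>0$, and consider
\[
S_n=\sum_{i=1}^n\{1-w(\tau_n(X_i;0))\}\,v(X_i).
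\]
Choose $b$ with $2/\{\alpha(p+1)\}<b<1/2$. The number of observations with $\|X_i\|>1-n^{-b}$ is $pn^{1-b}(1+o_p(1))$. Since $d(X_i;\hat G_n)\ge1/n$, for large $n$ all of them have
\[
\tau_n(X_i;0)\ge n^{-1}\phi(1-n^{-b})^{-\alpha}-1\ge1
\qquad\text{and}\qquad v(X_i)\ge1/2,
\]
so each adds at least $c/4$ to $S_n$. A negative term requires $v(X_i)<0$, and then $D(X_i)\ge\phi(2^{-1/p})>0$. By \eqref{eq:key} and \eqref{eq:w} in the Appendix, the negative terms total $O_p(\log n)$.

Therefore $S_n/\sqrt n\to\infty$ in probability, and part~1 of Theorem~\ref{thm:main} fails. It also follows that $\sqrt n\,|\Psi_w(0)|\to\infty$ in probability, while \eqref{eq:W} bounds $|\Psi_w'|$ by a constant on $\Theta$. No sequence of roots is then $\sqrt n$-consistent, so Theorem~\ref{thm:normal} fails as well.

\section{Conclusions}
\label{sec:conclusions}

The efficiency of the depth based weighted likelihood estimator rests on one inequality. With high probability, every squared residual, capped at one, is at most a constant times $D(X_i)^{-\alpha}\,p\log n/n$. This holds for any law with $D(X)>0$ and has an elementary proof. The tails of the model then enter only through the moment in (A1$'$), a condition that cannot simply be dropped.

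\appendix

\section{Proofs}
\label{sec:proofs}

Throughout, $n\ge3$, $a\wedge b=\min\{a,b\}$ and
\[
\varepsilon_n=\frac{9(p+3)\log n}{n}.
\]

\begin{lemma}[Sample depth at the observations]\label{lem:depth}
For every law $G$ on $\R^p$, the event
\[
\mathcal E_n=\Big\{\big|d(X_i;\hat G_n)^{1/2}-D(X_i)^{1/2}\big|\le\sqrt{\varepsilon_n}\ \text{ for all } i\le n\Big\}
\]
has probability at least $1-4/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
\textbf{One count.} Let $Z$ be binomial with mean $a^2$, where $a>0$. For $b>0$ and $s=b/a$, the inequality $y\le e^{y-1}$ gives
\[
\E\,s^{Z-b^2}\le\exp\{a^2(s-1)+b^2(s^{-1}-1)\}=e^{-(a-b)^2}.
\]
For $t>0$, apply Markov's inequality with $b=a+t$, and with $b=a-t$ if $a>t$. This yields
\begin{equation}\label{eq:binomial}
\Pr\big(|\sqrt Z-\sqrt{\E Z}|>t\big)\le2e^{-t^2},
\end{equation}
which is trivially true also when $\E Z=0$.

\medskip\noindent\textbf{Finitely many half-spaces.} Fix $i$ and condition on $X_i=x$. For $J\in\{1,\dots,n\}^{p+1}$, let $y_J$ be the point nearest to $x$ in the convex hull of the observations indexed by $J$, and let
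\[
H_J=\{z:(y_J-x)^\top(z-x)\le0\}.
\]
Each $H_J$ contains $x$. We claim that one of them attains $d(x;\hat G_n)$.

Since $\hat G_n$ takes finitely many values, some half-space $H\ni x$ attains this depth. Let $S$ be the set of observations outside $H$. If $S$ is empty, the depth is $1$ and any $J$ will do. Otherwise let $y$ be the point nearest to $x$ in the convex hull of $S$. This hull is disjoint from $H$, so $y\ne x$. By Carath\'eodory's theorem, $y$ is a convex combination of at most $p+1$ points of $S$, and hence $y=y_J$ for some $J$. The nearest point property gives $(y-x)^\top(z-x)\ge\|y-x\|^2>0$ for all $z\in S$. Thus $H_J$ misses $S$, and $\hat G_n(H_J)\le\hat G_n(H)$, as claimed.

Let $\mathcal C$ consist of the $H_J$ and one non-random half-space $H_*\ni x$ with $G(H_*)\le D(x)+1/n$. Then
\begin{equation}\label{eq:minima}
\min_{H\in\mathcal C}\hat G_n(H)=d(x;\hat G_n),\qquad
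D(x)\le\min_{H\in\mathcal C}G(H)\le D(x)+\frac1n .
\end{equation}

\medskip\noindent\textbf{Union bound.} Each member $H$ of $\mathcal C$ is determined by a fixed set of $m\le p+2$ observations, $X_i$ included. Given these, the number $Z$ of other observations in $H$ is binomial with mean $\lambda=(n-m)G(H)$. Both $n\hat G_n(H)-Z$ and $nG(H)-\lambda$ lie in $[0,m]$, so the corresponding differences of square roots lie in $[0,\sqrt m]$. By \eqref{eq:binomial}, outside an event of probability at most $2(n^{p+1}+1)e^{-t^2}$,
\[
\sqrt n\,\big|\hat G_n(H)^{1/2}-G(H)^{1/2}\big|\le t+\sqrt{p+2}\qquad\text{for all }H\in\mathcal C .
\]
Taking minima over $\mathcal C$ and using \eqref{eq:minima}, we get
\[
\sqrt n\,\big|d(x;\hat G_n)^{1/2}-D(x)^{1/2}\big|\le t+\sqrt{p+2}+1 .
\]
With $t^2=(p+3)\log n$, the right side is at most $3t=\sqrt{n\varepsilon_n}$, and the exceptional probability is at most $4/n^2$. Integrate over $x$ and sum over $i$.
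\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The residuals.} Put $D_i=D(X_i)$, $z_i=\varepsilon_nD_i^{-\alpha}$ and $R_i=1\wedge z_i$. On $\mathcal E_n$,
\[
|\tau_n(X_i;\theta_0)|\le\frac{2\sqrt{\varepsilon_nD_i}+\varepsilon_n}{D_i^\alpha}\le2\sqrt{z_i}+z_i ,
\]
because $D_i\le D_i^\alpha$. The right side is at most $3\sqrt{z_i}$ when $z_i\le1$. Hence, on $\mathcal E_n$,
\begin{equation}\label{eq:key}
1\wedge\tau_n(X_i;\theta_0)^2\le9R_i\qquad\text{for all } i\le n .
\end{equation}
Note that $R_i$ depends on the sample only through $X_i$.

\medskip\noindent\textbf{The weights.} Let $K=\max\{1,2K_0,3K_1\}$. Every $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:w}
|w(t)-1|\le K(1\wedge t^2),\qquad (t+2)|w'(t)|\le K(1\wedge|t|).
\end{equation}
For $|t|\le1$ this is Taylor's theorem at $0$ with $|w''|\le K_1$. For $t>1$ it is immediate from the definition of $\mathcal W$.

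Now fix $x$ and regard the residual as a function of $s=\log d(x;F_\theta)\le0$:
\[
\tau=d(x;\hat G_n)e^{-\alpha s}-e^{(1-\alpha)s}.
\]
Its first two derivatives in $s$ are at most $d(x;\hat G_n)e^{-\alpha s}+e^{(1-\alpha)s}\le\tau+2$ in absolute value. So $W=w(\tau)$ satisfies
\[
|\partial_sW|\le K(1\wedge|\tau|),\qquad
|\partial_s^2W|\le(\tau+2)^2|w''(\tau)|+(\tau+2)|w'(\tau)|\le2K .
\]
Since $\nabla_ks=\nu_k$ and $\nabla_{k,h}s=\nu_{k,h}-\nu_k\nu_h$, the chain rule gives
\begin{equation}\label{eq:W}
|\nabla_kW|\le K(1\wedge|\tau|)|\nu_k|,\qquad
|\nabla_{k,h}W|\le3K|\nu_k\nu_h|+K|\nu_{k,h}| .
\end{equation}

\medskip\noindent\textbf{Convergence of $A_{n,j}$.} By \eqref{eq:key} and \eqref{eq:w}, on $\mathcal E_n$ the supremum in part~1 is at most $9Kn^{-1/2}\sum_iR_i|u_j(X_i;\theta_0)|$. As $\beta/\alpha\le1$, we have $R_i\le z_i^{\beta/\alpha}$, so this bound has expectation at most
\begin{equation}\label{eq:rate}
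9K\sqrt n\,\varepsilon_n^{\beta/\alpha}\,\E\big[D(X)^{-\beta}|u_j(X;\theta_0)|\big].
\end{equation}
This tends to zero because $\beta/\alpha>1/2$. Markov's inequality and $\Pr(\mathcal E_n)\to1$ prove part~1.

\medskip\noindent\textbf{Convergence of $B_{n,j,k}$.} We have $\nabla_k(Wu_j)-u_{j,k}=(W-1)u_{j,k}+u_j\nabla_kW$. By \eqref{eq:key}--\eqref{eq:W}, on $\mathcal E_n$ the supremum in part~2 is at most
\[
\frac{3K}{n}\sum_{i=1}^n\sqrt{R_i}\,\big(|u_{j,k}|+|\nu_ku_j|\big)(X_i;\theta_0).
\]
The summands are identically distributed, $R_1\le1$, and $R_1\to0$ almost surely as $n\to\infty$. By (A3) and dominated convergence, the expectation of this bound tends to zero. Part~2 follows as before.

\medskip\noindent\textbf{Boundedness of $C_{n,j,k,h}$.} By the product rule, \eqref{eq:W} and (A2), for all $w\in\mathcal W$ and $\theta\in N(\theta_0)$,
\begin{align*}
|\nabla_{k,h}(Wu_j)|
&\le|u_{j,k,h}|+K\big(|\nu_ku_{j,h}|+|\nu_hu_{j,k}|+3|\nu_k\nu_hu_j|+|\nu_{k,h}u_j|\big)\\
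&\le7KM .
\end{align*}
The supremum in part~3 is therefore at most $7Kn^{-1}\sum_iM(X_i)$. By the law of large numbers, part~3 holds with $L=7K\,\E M(X)+1$.
\end{proof}

\end{document}
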